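# A SHORT PROOF OF THE ZHENG–NG CRITERION FOR METRIC SUBREGULARITY IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng showed that a closed multifunction between Banach spaces is metrically subregular if its Clarke coderivative, evaluated at suitable nearby nonsolutions and unit functionals, stays away from zero. We give a short proof of their theorem, with the same constant and on a larger ball. The proof approximately projects one point onto the graph. It has one auxiliary parameter and uses only the weak form of Ekeland's principle and the sum rule of convex analysis. With the fuzzy sum rule, the same argument yields their Fréchet coderivative results in Asplund spaces. Their assumption that the range is a Hilbert space can be relaxed to Fréchet differentiability of its norm, but a planar example shows that it cannot be dropped.

**Key words.** metric subregularity, calmness, coderivative, approximate projection, Ekeland's principle

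**AMS subject classifications.** 49J52, 49J53, 90C31

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $F:X\rightrightarrows Y$ have closed graph $G$, and fix $b\in Y$. We study the generalized equation

$$b\in F(x), \tag{GE}$$

with solution set $S:=F^{-1}(b)$ and a given solution $a\in S$. One calls (GE) metrically subregular at $a$ when, for some $\tau\in(0,+\infty)$,

$$d(x,S)\le \tau\, d(b,F(x))\quad\text{for all } x \text{ near } a. \tag{1.1}$$

This is equivalent to calmness of $F^{-1}$ at $(b,a)$. The infimum of all such $\tau$ is written $\operatorname{subreg}F(a,b)$.

Dual conditions for (1.1) at points outside $S$ go back to Ioffe [7] for numerical functions. Ledyaev and Zhu [11] treated multifunctions in smooth spaces. The theorem for arbitrary Banach spaces is due to Zheng and Ng [16, Theorem 3.2]. In the notation of sections 2 and 3, it assumes that $\varepsilon,\kappa,\delta\in(0,+\infty)$ satisfy

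$$d\big(0,D_c^*F(x,y)(J_\varepsilon(y-b))\big)\ge\kappa\quad \forall x\in B(a,\delta)\setminus S,\ \ \forall y\in P^\varepsilon_{F(x)}(b)\cap B(b,\delta), \tag{1.2}$$

and concludes that $d(x,S)\le\kappa^{-1}d(b,F(x))$ on $B(a,\delta/(2+\kappa))$. Theorem 3.1 below proves this on the larger ball $B(a,\delta/\max\{2,\kappa\})$.

The proof in [16] applies Ekeland's principle to the residual $\|y-b\|$ on $G$, in a product norm that gives $Y$ a small weight. The localization clause of the principle keeps the resulting point away from $S$. A separate estimate shows that the point is an $\varepsilon$-projection, and the Clarke–Rockafellar sum rule supplies a normal vector. Five auxiliary constants must be coordinated. The later treatments of Kruger [9, 10] and Cuong and Kruger [2] also use the residual, a parametric product metric, and nonconvex subdifferential sum rules.

We change the function being minimized. Given a point $u$ at which the estimate fails, we take $k$ slightly below $\kappa$ and minimize

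$$k\|x-u\|+\|y-b\|\quad\text{over }(x,y)\in G.$$

*Every* near-minimizer then satisfies all the restrictions on $(x,y)$ in (1.2), by comparison with two values of $x$ (Lemma 3.1). So neither the localization clause nor the separate projection estimate is needed. Any sufficiently good near-minimizer that is nearly stationary contradicts (1.2). Since the objective is convex, the required normal vector comes from convex analysis.

The ingredients have precedents. Hiriart-Urruty [6] used a distance penalty of this kind to prove Ekeland's principle in finite dimensions. The distance to the graph underlies Thibault's graph regularity (see [8, Definition 2.4]) and the graph subregularity studied in [3]. Nearly nearest points carrying normal vectors are the subject of Zheng and Ng's approximate projection and separation theorems [15, 17], extended in [4]. The second step of our main proof is a special case of that technique, and its last step is the normalization used in [16]. Our contribution is the reduction of the criterion to such a projection, which we have not found in the literature.

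## 2. Preliminaries

For a Banach space $Z$, we write $B_Z$ for the closed unit ball, $\Sigma_Z$ for the unit sphere, and $B(z,r)$ for an open ball. The distance to the empty set is $+\infty$.

Let $A\subset Z$ be closed and let $z\in A$. The Clarke tangent cone $T_c(A,z)$ consists of the vectors $h$ with the following property: whenever $A\ni z_n\to z$ and $t_n\downarrow0$, there are $h_n\to h$ with $z_n+t_nh_n\in A$ (see [1]). This cone is convex. Indeed, to add $h'$ to $h$, apply the definition for $h'$ at the points $z_n+t_nh_n$. The Clarke and Fréchet normal cones are

$$N_c(A,z):=\{z^*\in Z^*\mid\langle z^*,h\rangle\le0\ \ \forall h\in T_c(A,z)\},$$

$$\hat N(A,z):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{A\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le0\Big\}.$$

Neither changes under an equivalent renorming. For $(x,y)\in G$, the Clarke coderivative is

$$D_c^*F(x,y)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N_c(G,(x,y))\}.$$

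The Fréchet coderivative $\hat D^*F(x,y)$ is defined likewise from $\hat N$. The image of a set under a coderivative is the union of the images of its points.

The symbol $\partial$ always denotes the subdifferential of convex analysis. If $g:Z\to\mathbb R$ is convex and continuous and $\varphi$ is proper and convex, the Moreau–Rockafellar rule [14, Theorem 2.8.7] gives

$$\partial(g+\varphi)(z)=\partial g(z)+\partial\varphi(z)\quad\forall z\in\operatorname{dom}\varphi. \tag{2.1}$$

The only other result quoted in the main proof is the weak form of Ekeland's principle [5].

**LEMMA 2.1.** *Let $A\subset Z$ be nonempty and closed, let $f:Z\to[0,+\infty)$ be continuous, and let $\eta>0$. Then there is $z\in A$ such that $f(z)<\inf_Af+\eta$ and $z$ minimizes $f+\eta\|\cdot-z\|$ over $A$.*

We also need Fermat's rule for a convex objective. It is standard, and we include its proof.

**LEMMA 2.2.** *If $z$ minimizes a continuous convex function $g:Z\to\mathbb R$ over a closed set $A$, then $0\in\partial g(z)+N_c(A,z)$.*

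*Proof.* Given $h\in T_c(A,z)$, choose $h_n\to h$ with $z+h_n/n\in A$. Then

$$g(z)\le g(z+h_n/n)\le(1-\tfrac1n)g(z)+\tfrac1n g(z+h_n).$$

Hence $g(z)\le g(z+h_n)\to g(z+h)$. Thus $z$ minimizes $g$ over the convex set $z+T_c(A,z)$. The indicator function of this set has subdifferential $N_c(A,z)$ at $z$, so (2.1) applies. $\square$

## 3. Subregularity by projection onto the graph

We keep $X,Y,F,G,S,a,b$ as in section 1. For $v\in Y\setminus\{0\}$ and $\varepsilon>0$, put

$$J(v):=\partial\|\cdot\|(v)=\{y^*\in\Sigma_{Y^*}\mid\langle y^*,v\rangle=\|v\|\},\qquad J_\varepsilon(v):=\{y^*\in\Sigma_{Y^*}\mid d(y^*,J(v))<\varepsilon\}.$$

The set of $\varepsilon$-projections of $b$ onto $F(x)$ is

$$P^\varepsilon_{F(x)}(b):=\{y\in F(x)\mid\|y-b\|<d(b,F(x))+\varepsilon\}.$$

The following observation locates all near-minimizers at once.

**LEMMA 3.1.** *Suppose that $u\in X$ and $k,\eta>0$ satisfy*

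$$d(b,F(u))+\eta<k\,d(u,S), \tag{3.1}$$

*and set $f(x,y):=k\|x-u\|+\|y-b\|$. If $(x,y)\in G$ and $f(x,y)<\inf_Gf+\eta$, then*

$$x\notin S,\qquad\|x-a\|<2\|u-a\|,\qquad\|y-b\|<k\|u-a\|,\qquad y\in P^\eta_{F(x)}(b).$$

*Proof.* For every $x'\in X$ we have $\inf_Gf\le k\|x'-u\|+d(b,F(x'))$. Taking $x'=x$ gives the last assertion. Taking $x'=u$ gives

$$k\|x-u\|+\|y-b\|<k\,d(u,S)\le k\|u-a\|,$$

which implies the first three. $\square$

**THEOREM 3.1.** *Let $\varepsilon,\kappa,\delta\in(0,+\infty)$ satisfy (1.2). Then*

$$d(u,S)\le\frac1\kappa\,d(b,F(u))\quad\forall u\in B\Big(a,\frac{\delta}{\max\{2,\kappa\}}\Big). \tag{3.2}$$

*Proof.* Assume that $d(b,F(u))<\kappa\,d(u,S)$ for some $u$ in this ball. Choose $\eta\in(0,\varepsilon/2)$ so small that (3.1) holds with $k:=(1-2\eta)\kappa$. In particular, $0<k<\kappa$ and $\eta<1/2$. By Lemma 3.1, every point of $G$ at which $f<\inf_Gf+\eta$ is one of the pairs $(x,y)$ occurring in (1.2).

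Give $Z:=X\times Y$ the norm $k\|x\|+\|y\|$, so that $B_{Z^*}=kB_{X^*}\times B_{Y^*}$. By Lemma 2.1, one such point $z=(x,y)$ minimizes $f+\eta\|\cdot-z\|$ over $G$. Lemma 2.2 and (2.1) give

$$0\in\partial f(z)+\eta B_{Z^*}+N_c(G,z).$$

Since $x\notin S$, we have $y\ne b$, and so $\partial f(z)\subset kB_{X^*}\times J(y-b)$. Hence there are $(x^*,-y^*)\in N_c(G,z)$ and $j^*\in J(y-b)$ with

$$\|x^*\|\le(1+\eta)k,\qquad\|y^*-j^*\|\le\eta. \tag{3.3}$$

Put $t:=\|y^*\|$. As $\|j^*\|=1$, we have $|1-t|\le\eta$. Therefore

$$\Big\|\frac{y^*}t-j^*\Big\|\le|1-t|+\eta\le2\eta<\varepsilon,\qquad\Big\|\frac{x^*}t\Big\|\le\frac{(1+\eta)(1-2\eta)}{1-\eta}\,\kappa<\kappa. \tag{3.4}$$

Thus $x^*/t$ belongs to $D_c^*F(x,y)(J_\varepsilon(y-b))$ and has norm less than $\kappa$, contrary to (1.2). $\square$

This completes the proof of the main theorem. If (1.2) holds for all $\delta$ with fixed $\varepsilon$ and $\kappa$, then the estimate holds on all of $X$, which is [16, Corollary 3.1].

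The rest of the section shows that the same proof gives other sufficient conditions of [16]. We first treat exact projections, writing $P_{F(x)}(b)$ for the set of points of $F(x)$ nearest to $b$. The next result is [16, Theorem 3.6(i)] without its assumption that the mapping $N_c(G,\cdot)$ is closed.

**THEOREM 3.2.** *Let $\kappa,\delta\in(0,+\infty)$. Suppose that $G\cap((a,b)+\delta(B_X\times B_Y))$ is compact and that*

$$d\big(0,D_c^*F(x,y)(J(y-b))\big)\ge\kappa\quad\forall x\in B(a,\delta)\setminus S,\ \ \forall y\in P_{F(x)}(b)\cap B(b,\delta).$$

*Then (3.2) holds.*

*Proof.* Otherwise, take $u,\eta,k,f$ as in the preceding proof, with $\varepsilon=1$. By Lemma 3.1, a minimizing sequence for $f$ on $G$ eventually lies in the compact set. So $f$ attains its minimum over $G$ at some $(x,y)$. The same lemma gives $x\in B(a,\delta)\setminus S$ and $y\in B(b,\delta)$, and minimality gives $y\in P_{F(x)}(b)$. Lemma 2.2 with $g=f$ yields $x^*\in D_c^*F(x,y)(J(y-b))$ with $\|x^*\|\le k<\kappa$, a contradiction. $\square$

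For Fréchet coderivatives we replace Lemma 2.2 by the following case of Fabian's fuzzy sum rule [12, Theorem 2.33]. Let $Z$ be an Asplund space, and let $\bar z$ minimize a Lipschitz convex function $g$ over a closed set $A$. Then for every $\sigma>0$ there are $z\in A\cap B(\bar z,\sigma)$ and $z'\in B(\bar z,\sigma)$ such that

$$0\in\partial g(z')+\hat N(A,z)+\sigma B_{Z^*}. \tag{3.5}$$

The displacement from $\bar z$ to $z$ is harmless, because Lemma 3.1 covers all near-minimizers.

**THEOREM 3.3.** *Let $X$ and $Y$ be Asplund spaces, and let $\varepsilon,\kappa,\delta\in(0,+\infty)$. Each of the following conditions implies (3.2):*

(i) *$d\big(0,\hat D^*F(x,y)(\Sigma_{Y^*})\big)\ge\kappa$ for all pairs $(x,y)$ occurring in (1.2).*

(ii) *The norm of $Y$ is Fréchet differentiable on $Y\setminus\{0\}$, and (1.2) holds with $\hat D^*F$ in place of $D_c^*F$.*

*Proof.* Suppose that (3.2) fails, and take $u,\eta,k,f,Z$ as in the proof of Theorem 3.1. The space $Z$ is Asplund. Lemma 2.1, applied with $\eta/3$, gives $\bar z=(\bar x,\bar y)\in G$ that satisfies $f(\bar z)<\inf_Gf+\eta/3$ and minimizes $g:=f+\frac\eta3\|\cdot-\bar z\|$ over $G$. By Lemma 3.1, $\bar y\ne b$.

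For $\sigma\in(0,\eta/3)$, (3.5) and (2.1) give $z=(x,y)\in G$ and $z'=(x',y')$, both within $\sigma$ of $\bar z$, such that

$$0\in\partial f(z')+\tfrac{2\eta}3B_{Z^*}+\hat N(G,z).$$

Since $f$ is $1$-Lipschitz, $f(z)<\inf_Gf+\eta$. So $z$ is one of the pairs in (1.2).

Take $\sigma$ small enough that $y'\neq b$. In case (ii), $J$ is single-valued and norm continuous on $Y\setminus\{0\}$, since it is the Fréchet derivative of a continuous convex function (see [13]). In that case we also arrange that $\|J(y'-b)-J(y-b)\|\le\eta/3$.

We obtain (3.3) for some $(x^*,-y^*)\in\hat N(G,z)$, with $j^*\in J(y'-b)\subset\Sigma_{Y^*}$ in case (i) and $j^*=J(y-b)$ in case (ii). In either case (3.4) contradicts the hypothesis. $\square$

Part (ii) contains [16, Theorem 3.4], where $Y$ is a Hilbert space. Related criteria for smooth range spaces appear in [10]. Part (i) gives the modulus estimate of [16, Theorem 3.1]. To state it, put

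$$\|\hat D^*F(x,y)^{-1}\|:=\sup\{\|y^*\|\mid\hat D^*F(x,y)(y^*)\cap B_{X^*}\neq\emptyset\},$$

and interpret an empty supremum as $0$.

**COROLLARY 3.1.** *If $X$ and $Y$ are Asplund spaces, then*

$$\operatorname{subreg}F(a,b)\le\inf_{\delta>0}\sup\big\{\|\hat D^*F(x,y)^{-1}\|\ \big|\ x\in B(a,\delta)\setminus S,\ y\in F(x)\cap B(b,\delta)\big\}.$$

*Proof.* Let $\tau$ exceed the supremum for some $\delta$. At the points concerned, suppose that $x^*\in\hat D^*F(x,y)(y^*)$ with $\|y^*\|=1$ and $\|x^*\|<1/\tau$. Scaling by $\tau$ would give $\|\hat D^*F(x,y)^{-1}\|\ge\tau$, which is impossible. So Theorem 3.3(i) applies with $\kappa=1/\tau$. $\square$

Zheng and Ng asked whether their Theorem 3.4 remains true when $Y$ is merely Asplund. It does not, so the differentiability assumption cannot be deleted from Theorem 3.3(ii).

*Example 3.1.* Fix $\varepsilon\in(0,1)$ and put $c:=1-\varepsilon$. Let $X=\mathbb R$, let $Y=\mathbb R^2$ with the norm $|y_1|+|y_2|$, let $a=0$ and $b=0$, and define

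$$F(x):=\{y\mid y_2+c|y_1|\ge x^2\}.$$

The graph is closed, $S=\{0\}$, and $d(0,F(x))\le x^2$. Hence (GE) is not metrically subregular at $0$.

The graph is the union of the two sets $G_s:=\{(x,y)\mid y_2+scy_1\ge x^2\}$, $s=\pm1$. At any point of $G_s$,

$$\hat N(G,(x,y))\subset\hat N(G_s,(x,y))\subset\mathbb R_+(2x,-sc,-1).$$

So if $(x,y)\in G_s$, $\|y^*\|_\infty=1$, and $\hat D^*F(x,y)(y^*)\ne\emptyset$, then $y^*=(sc,1)$.

Now let $(x,y)\in G$ with $y\ne0$. If $y_1=0$, the point lies in both sets $G_s$, and no such $y^*$ exists. If $y_1\ne0$, the point lies in $G_s$ for $s=\operatorname{sign}y_1$. Every element of $J(y)$ then has first coordinate $s$, so $d(y^*,J(y))\ge1-c=\varepsilon$. In both cases $\hat D^*F(x,y)(J_\varepsilon(y))=\emptyset$. Thus the Fréchet version of (1.2) holds for all $\kappa$ and $\delta$, although subregularity fails.
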